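# The Exact Price of the Target Divergence Constraint in Gaussian VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Quant turns a Gaussian VAE into a discrete tokenizer, provided that every token carries nearly the same KL divergence. This requirement is the **target divergence constraint (TDC)**. We determine its cost. For every data distribution, encoder and fixed-variance Gaussian decoder, a TDC model with $N$ tokens has a negative ELBO at least $(1-o(1))\sqrt{VN\log N}$ nats above the data entropy. The constant $V$ depends only on the constraint, and the bound is attained on Gaussian data. The proof rests on a rigidity theorem: a nearly optimal Gaussian VAE with bounded KL per token must behave as a digital error-correcting code. Consequently, Lipschitz decoders lose $\Omega(N)$ nats. The same argument gives the exact convergence rate, with its constant, of the expected distortion of a Gaussian source sent over any Gaussian channel with a compact input set.

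## 1 Introduction

Gaussian Quant (GQ) (Xu et al., 2025) quantizes the posteriors of a Gaussian VAE with one fixed random codebook of size $K$. Each token should therefore have a bits-back rate close to $\log K$, and TDC enforces this during training. The experiments of Xu et al. show that TDC is essential for the conversion, and that it often lowers the quality of the continuous model. They leave open whether better training or larger networks could remove this loss.

We answer this question for arbitrary measurable encoders and decoders. Without TDC, a linear VAE is exactly optimal for Gaussian data. With TDC, the posterior parameters are bounded, and we show that boundedness rules out such analog solutions. A nearly optimal model must recover its posterior parameters from the sampled latent. To do so reliably it must leave part of its rate unused, and we compute how much.

The paper makes four contributions:

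- (Section 3.1) We show that exact TDC is compatible with the Gaussian prior, by stopping a Brownian motion.
- (Section 3.2) We prove that every nearly optimal Gaussian VAE with bounded KL per token is digital.
- (Sections 3.3–3.4) We determine the price of TDC with its leading constant, and show that Lipschitz decoders pay a linear price.
- (Section 3.5) We determine the second-order term of expected distortion for a Gaussian source over peak-limited and finite-constellation Gaussian channels.

## 2 Preliminaries

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $h$ for differential entropy. The data $X\in\mathbb R^n$ has a density, finite entropy and finite moments of every order. Its coordinates may be dependent, and $n$ is arbitrary unless stated otherwise.

### 2.1 Gaussian VAE with Target Divergence Constraint

Fix a token dimension $m$. A parameter $a=(\mu,\sigma)\in\mathbb R^m\times(0,\infty)^m$ defines $q_a=\mathcal N(\mu,\operatorname{diag}\sigma^2)$. For a prior $p$ on $\mathbb R^m$, set
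$$r(a)=D_{KL}(q_a\|p),\qquad v(a)=\operatorname{Var}_{q_a}\log(q_a/p).$$

An encoder is a measurable map $X\mapsto A\in\Theta^N$, where $\Theta$ is the set of allowed parameters. The latent $Z$ is drawn from $q_A=\prod_jq_{A_j}$, and its marginal density is $\bar q$. We also write $p$ for the product prior. The decoder is $\mathcal N(g(z),DI_n)$, for any measurable $g$ and any $D>0$.

**TDC** means $p=\mathcal N(0,I_m)$ and
$$\Theta=\{a:|r(a)-\log K|\le\alpha\},\qquad 0\le\alpha<\log K .$$
Unless TDC is specified, our results need only three properties: $\Theta$ is compact, $\log p$ is $C^2$ with bounded Hessian, and $q_a\ne p$ for all $a\in\Theta$. We keep $m,\Theta,p$ fixed and let $N\to\infty$.

### 2.2 The ELBO Gap and Rate-Distortion

The bits-back rate is $R=\mathbb E\sum_jr(A_j)$. The **gap** is the negative ELBO minus the data entropy:
$$\Delta=R+\frac{\mathbb E|X-g(Z)|^2}{2D}+\frac n2\log(2\pi D)-h(X).$$
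Since $R=I(X;Z)+D_{KL}(\bar q\|p)$, we have $\Delta=\Delta_{\rm pri}+\Delta_{\rm dec}$, where
$$\Delta_{\rm pri}=D_{KL}(\bar q\|p),\qquad \Delta_{\rm dec}=\mathbb E\,D_{KL}\big(P_{X|Z}\,\|\,\mathcal N(g(Z),DI)\big).$$
If $X\sim\mathcal N(0,I_n)$ and $D$ is the mean squared error per coordinate, then
$$\Delta=R-\tfrac n2\log(1/D). \tag{1}$$
In this case the gap is exactly the excess over Shannon's rate-distortion function.

## 3 The Price of the Target Divergence Constraint

### 3.1 Matching the Prior with a Stopped Brownian Motion

Call a probability law $\pi$ on $\Theta$ **matching** if $\int q_a\,d\pi(a)=p$. Without a matching law, $\Delta_{\rm pri}=\Omega(N)$ by Lemma A.4. This happens under TDC if $\sigma$ is held constant, because $\mu$ would have to be both bounded and a nonconstant Gaussian. Input-dependent variances remove the obstacle.

**Proposition 3.1.** *Under TDC a matching law exists, even for $\alpha=0$.*

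*Proof.* Let $B$ be a Brownian motion in $\mathbb R^m$. The divergence of $\mathcal N(B_t,(1-t)I)$ from $p$ is continuous in $t$, starts at $0$, and tends to infinity as $t\uparrow1$. Let $\tau$ be the first time it equals $\log K$. By the strong Markov property, $\mathcal N(B_\tau,(1-\tau)I)$ is the law of $B_1$ given the path up to $\tau$. Its average is the law of $B_1$, which is $p$. ∎

Whenever a matching law exists, define
$$V=\min\Big\{\int v\,d\pi:\ \pi\text{ matching}\Big\}>0 .$$
For the standard Gaussian prior, $v(a)=\sum_{k=1}^m\big[\mu_k^2\sigma_k^2+\tfrac12(1-\sigma_k^2)^2\big]$.

### 3.2 A Nearly Optimal Constrained VAE Is Digital

**Theorem 3.2.** *For every compact $\Theta$ and every $\delta>0$ there is $\eta>0$ with the following property. For all $n$, $N$, data, encoders and decoders, if $\Delta_{\rm dec}\le\eta N$, then*
$$\mathbb E\big|g(Z)-\mathbb E[g(Z)\mid X]\big|^2\le\delta DN,\qquad \mathbb E\big|A-\mathbb E[A\mid Z]\big|^2\le\delta N .$$

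Thus the decoder removes almost all sampling noise, and one sample almost determines the posterior that produced it. Compactness is essential. For Gaussian data with $n=mN$ and $0<\rho<1$, the linear VAE $q(Z|X)=\mathcal N(\rho X,(1-\rho^2)I)$, $g(z)=\rho z$, has zero gap and violates both conclusions for small $\delta$.

### 3.3 Relationship between the Number of Tokens and the Gap

Assume that a matching law exists.

**Theorem 3.3.** *For every sequence of data distributions and models with $\Delta_{\rm dec}=o(N)$,*
$$\Delta_{\rm pri}\ge(1-o(1))\sqrt{2VN\log\frac{N}{1+\Delta_{\rm dec}}}. \tag{2}$$
*Consequently, every sequence of data distributions and models satisfies*
$$\Delta\ge(1-o(1))\sqrt{VN\log N}. \tag{3}$$

Both bounds are attained.

**Theorem 3.4.** *Let $X\sim\mathcal N(0,I_n)$ with $n\asymp N$, and let $(\log N)/N\le\epsilon_N\to0$. There are models with*
$$\Delta_{\rm dec}=O(\epsilon_NN),\qquad \Delta_{\rm pri}\le(1+o(1))\sqrt{2VN\log(1/\epsilon_N)} .$$
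*Taking $\epsilon_N=N^{-1/2}$, the smallest possible gap is $(1+o(1))\sqrt{VN\log N}$.*

### 3.4 Noise-Tolerant Decoders Pay a Linear Price

Xu et al. control the conversion error in pixel space by assuming a Lipschitz decoder. A uniform Lipschitz bound is incompatible with near optimality.

**Corollary 3.5.** *Under TDC there is $\eta>0$ with the following property. Suppose $\Delta=o(N)$, fix any $t>0$, and let $W_t\sim\mathcal N(0,tI)$ be independent noise. For all large $N$, every decoder $g'$ satisfies*
$$\mathbb E|X-g'(Z+W_t)|^2\ge\mathbb E|X-g(Z)|^2+\eta DN .$$
*In particular, if $g/\sqrt D$ has a Lipschitz constant independent of $N$, then $\Delta=\Omega(N)$.*

The jump $\eta$ does not depend on $t$, so the limiting distortion is discontinuous in the latent noise level.

### 3.5 Application to Joint Source-Channel Coding

Consider the channel $Z=\mu+W$, where $W\sim\mathcal N(0,I_m)$ and $\mu$ lies in a compact set with at least two points. This covers peak-power constraints, BPSK and QAM. Let $\mathsf C$ be its capacity and $V$ its dispersion. Let $D^*_{n,N}$ be the infimum of the expected squared error per coordinate when $\mathcal N(0,I_n)$ is sent over $N$ channel uses.

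**Corollary 3.6.** *If $n\asymp N$, then*
$$\frac n2\log\frac1{D^*_{n,N}}=N\mathsf C-(1+o(1))\sqrt{VN\log N}.$$
*Separate source and channel coding attains this expansion.*

### 3.6 Practical Implications

For Gaussian data with $n\asymp N$ and rate proportional to $N$, the model classes compare as follows.

| Model | Smallest gap in nats |
|---|---|
| Unconstrained Gaussian VAE, $n\le mN$ | $0$ |
| VQ-VAE (Appendix A.4) | $O(\log N)$ |
| Gaussian VAE with TDC | $(1+o(1))\sqrt{VN\log N}$ |
| TDC with constant posterior variance | $\Omega(N)$ |
| TDC with a Lipschitz decoder | $\Omega(N)$ |

A small prior mismatch does not certify an efficient model. By (2), $\Delta_{\rm pri}=O(\sqrt N)$ forces $\Delta_{\rm dec}=\Omega(N)$.

## 4 Related Works

**Constrained Gaussian VAEs.** Equal divergence across latents appears in IsoKL (Flamich et al., 2022) and in TDC. The decomposition of the rate is due to Hoffman and Johnson (2016), and Yu (2020) explains the analogy with Gaussian channel coding. Dai and Wipf (2019) show that unconstrained Gaussian VAEs can close the gap as the decoder variance vanishes. Shekhovtsov et al. (2022) characterize exponential-family VAEs whose encoder and decoder are exactly consistent. Theorem 3.2 concerns the much larger class with inconsistency $o(N)$, which includes error-correcting codes.

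**Joint Source-Channel Coding.** Pilc (1968) and Wyner (1968) bounded the excess expected distortion by $O(\sqrt{\log N/N})$ using separate coding. Theorem 3.4 follows their method. Matched source-channel pairs have no excess at all (Gastpar et al., 2003). The closest converse is by Kochman, Ordentlich and Polyanskiy (2020), who proved an $\Omega(N^{-1/2})$ excess for a binary source over a binary symmetric channel with bandwidth expansion. To our knowledge, no earlier converse gives the logarithmic factor or its constant for any pair.

**Proof Techniques.** Conditioning on a noisy copy of the source comes from Ozarow (1980) and Reznic et al. (2006), and is also used by Kochman et al. Controlling posterior covariances through a monotone quantity comes from stochastic localization (Eldan, 2020). The link between decodability and the sensitivity of information to the channel underlies the area theorem of Méasson et al. (2009).

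## 5 Conclusion & Discussion

TDC costs nothing at first order on Gaussian data, and exactly $\sqrt{VN\log N}$ nats at second order. Reaching this limit requires a digital code that fails under any fixed amount of extra latent noise.

The results are asymptotic in $N$, and our constant $\eta$ is very small, so they make no numerical prediction for current tokenizers. They concern the continuous model before conversion, under squared error. The gap equals the excess over the rate-distortion function only when Shannon's lower bound is tight. Growing token dimension, perceptual losses and discrete channels are not covered.

## Impact Statement

This work is theoretical and introduces no model or dataset.

## A Proof of Main Results

Except in the proofs of Theorem 3.4 and Corollary 3.6, we rescale the data so that $D=1$. Let $\phi$ be the standard Gaussian density on $\mathbb R^n$, and let $\bar g(X)=\mathbb E[g(Z)\mid X]$. Positive constants $c,C$ depend only on $\Theta$, $p$ and any subscripts.

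Write $\mathsf B(f,f')=-\log\int\sqrt{ff'}$ for the Bhattacharyya distance, and $\zeta_a(z)=\nabla\log q_a(z)=(\mu-z)/\sigma^2$ for the score. The Gaussian formulas and compactness give, for $a,a'\in\Theta^N$,
$$\mathsf B(q_a,q_{a'})\ge c|a-a'|^2,\qquad D_{KL}(q_a\|q_{a'})\le C|a-a'|^2. \tag{4}$$
On token $j$ the two scores differ by at most $C|a_j-a'_j|(1+|z_j|)$. Since $\Theta$ is bounded, Cauchy–Schwarz gives
$$|\zeta_a(z)-\zeta_{a'}(z)|^2\le C|a-a'|\Big(\sum_j(1+|z_j|^4)\Big)^{1/2}. \tag{5}$$

We use two standard inequalities.

- **Transport** (Talagrand, 1996). A vector $Y$ can be coupled with $G\sim\mathcal N(0,I)$ so that $\mathbb E|Y-G|^2\le2D_{KL}(P_Y\|\mathcal N(0,I))$. In particular, $|\mathbb EY|^2$ obeys the same bound.
- **Poincaré** (Brascamp and Lieb, 1976). If $-\nabla^2\log f\succeq cI$, then $\operatorname{Var}_fF\le c^{-1}\mathbb E_f|\nabla F|^2$.

### A.1 Two Lemmas

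The first lemma says that a bounded vector can be nearly linear in a nearly Gaussian vector only if its variance is small.

**Lemma A.1.** *Let $Y$ be centered, with covariance $\Sigma$ and $k=D_{KL}(P_Y\|\mathcal N(0,I))<\infty$. Let $\zeta$ be centered, with covariance $\Gamma$ and $|\zeta_l|\le b_l$. Put $M=\mathbb E\,Y\zeta^\top$. Then $\|M\|^2\le\operatorname{tr}\Gamma+\|\Sigma-I\|\|\Gamma\|$, and for every $\delta>0$,*
$$\operatorname{tr}\Gamma\le\delta\sum_lb_l^2+C_\delta\Big[\operatorname{tr}\Gamma-\|M\|^2+\big(\|\Sigma-I\|+3\sqrt k\big)\|\Gamma\|\Big].$$

*Proof.* Let $Y_0=\Sigma^{-1/2}Y$ and $F=\mathbb E\,Y_0\zeta^\top$. The covariance of $\zeta-F^\top Y_0$ is $\Gamma-F^\top F\succeq0$. Hence $\|FF^\top\|\le\|\Gamma\|$ and $\|F\|^2\le\operatorname{tr}\Gamma$. The first claim follows from
$$\|M\|^2=\|F\|^2+\operatorname{tr}\big((\Sigma-I)FF^\top\big)\le\|F\|^2+\|\Sigma-I\|\|\Gamma\| .$$

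The Gaussian closest to $Y$ in divergence is $\mathcal N(0,\Sigma)$, so $Y_0$ has divergence at most $k$ from $\mathcal N(0,I)$. Couple it with $G$ by the transport inequality. The covariance $S$ of $Y_0-G$ satisfies $S\preceq4I$ and $\operatorname{tr}S\le2k$, so $\|S\|\le3\sqrt k$. Thus
$$\mathbb E|F^\top(Y_0-G)|^2=\operatorname{tr}(FF^\top S)\le3\sqrt k\,\|\Gamma\| .$$
For the Gaussian vector $\xi=F^\top G$, it follows that $\mathbb E|\zeta-\xi|^2$ is at most twice the bracket in the statement.

Now use $\mathbb E\zeta_l^2\le2\mathbb E\xi_l^2+2\mathbb E(\zeta_l-\xi_l)^2$. Either $\mathbb E\xi_l^2\le\delta b_l^2/2$, or Gaussian scaling gives
$$\mathbb E(\zeta_l-\xi_l)^2\ge\mathbb E(|\xi_l|-b_l)_+^2\ge c_\delta\,\mathbb E\xi_l^2 .$$
In both cases $\mathbb E\zeta_l^2\le\delta b_l^2+C_\delta\mathbb E(\zeta_l-\xi_l)^2$. Sum over $l$. ∎

**Lemma A.2.** *Let $T,T'$ be conditionally independent copies given $S$, and let $P(s|t)$ and $P(t|s)$ be the conditional densities. Let $f_t$ and $k_t$ be families of probability densities. Suppose that*
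$$P(S|T)\,P(T'|S)\le e^{a}f_T(S)\,k_T(T')$$
*fails with probability at most $\rho$. Then $\Pr\{\mathsf B(f_T,f_{T'})\ge b\}\le2\rho+2e^{a-b}$.*

*Proof.* By symmetry, at the cost of a factor 2 we may restrict to $f_{T'}(S)\ge f_T(S)$. Outside the failure event, the joint law is then at most
$$e^aP(dt)\,k_t(t')\sqrt{f_t(s)f_{t'}(s)}\,ds\,dt'.$$
Integrating over $s$ gives a factor at most $e^{-b}$. The remaining integral is at most 1. ∎

### A.2 Proof of Theorem 3.2

**Step 1: two interpolations.** For independent Brownian motions $W,B$, set
$$Z_t=Z+W_t\quad(0\le t\le1),\qquad U_s=sX+B_s\quad(0\le s\le2).$$
Let $\mathcal F$ be generated by $(Z_t,U_s)$. Let $\zeta=(\mu-Z_t)/(\sigma^2+t)$ be the score of $Z_t$ given $X$. Define
$$\hat X_{t,s}=\mathbb E[X|\mathcal F],\quad e=\mathbb E|X-\hat X_{t,s}|^2,\quad H=h(X|\mathcal F),\quad J=\mathbb E\big|\mathbb E[\zeta|\mathcal F]\big|^2 .$$

We apply Lemma A.1, conditionally on $\mathcal F$, to $Y=\sqrt{1+s}\,(X-\hat X_{t,s})$ and $\zeta-\mathbb E[\zeta|\mathcal F]$. This defines random $\Sigma,\Gamma,M,k$. By compactness we may take $b_l=C(1+|Z_{t,l}|)$, so $\mathbb E\sum_lb_l^2\le CN$. Put
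$$\kappa(t,s)=\mathbb Ek=-H+\frac n2\log\frac{2\pi}{1+s}+\frac{1+s}2\,e\ \ge0 .$$

The I-MMSE identity and its derivative (Guo et al., 2005; Payaró and Palomar, 2009) state that
$$\partial_sH=-e/2,\qquad \partial_se=-\mathbb E\|\operatorname{Cov}(X|\mathcal F)\|^2 .$$
De Bruijn's identity and the derivative of Fisher information (see Villani, 2000) give
$$\partial_tH=\tfrac12\mathbb E\operatorname{tr}\Gamma,\qquad \partial_tJ=-\mathbb E\big\|\Gamma-\mathbb E[\operatorname{diag}(\sigma^2+t)^{-1}\mid\mathcal F]\big\|^2. \tag{6}$$
Given $U_s$, the density $f$ of $Z_t$ and the function $f\hat X_{t,s}$ both solve the heat equation. Integration by parts gives $\partial_t\int f|\hat X_{t,s}|^2=-\int f\|\nabla_z\hat X_{t,s}\|^2$. Bayes' formula gives $\nabla_z\hat X_{t,s}=\operatorname{Cov}(X,\zeta|\mathcal F)$. Hence $(1+s)\partial_te=\mathbb E\|M\|^2$. Combining these identities,
$$\partial_s\kappa=-\frac{\mathbb E\|\Sigma-I\|^2}{2(1+s)},\qquad \partial_t\kappa=\tfrac12\mathbb E\big(\|M\|^2-\operatorname{tr}\Gamma\big). \tag{7}$$

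**Step 2: the posterior stays nearly Gaussian for $s\ge1$.** By (7), $\kappa(0,s)\le\kappa(0,0)\le\Delta_{\rm dec}$. By (6), $0\le H(t,s)-H(0,s)\le CtN$. Integrating $\partial_sH=-e/2$ therefore gives
$$\int_0^2[e(t,s)-e(0,s)]\,ds\le CtN, \tag{8}$$
with a nonnegative integrand. Also $\kappa(t,s)\le\kappa(0,s)+\frac{1+s}2[e(t,s)-e(0,s)]$. Average this over $s\in[0,1]$ and use that $\kappa$ decreases in $s$. We get $\kappa(t,1)\le\Delta_{\rm dec}+CtN$. Then (7) gives
$$\sup_{1\le s\le2}\kappa(t,s)+\int_1^2\mathbb E\|\Sigma-I\|^2ds\le C(\Delta_{\rm dec}+tN). \tag{9}$$

**Step 3: choice of scale.** Fix $0<\epsilon<1/2$. The function $t\mapsto\int_1^2J\,ds$ is nonincreasing, with values in $[0,CN]$. So for some $T\in\{\epsilon,\epsilon^2,\dots,\epsilon^{\lceil1/\epsilon\rceil}\}$ it drops by at most $C\epsilon N$ on $[\epsilon T,T]$. Take $\eta=\epsilon^{\lceil1/\epsilon\rceil+1}$, so that $\Delta_{\rm dec}\le\epsilon TN$.

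Let $\langle\cdot\rangle$ denote expectation followed by the uniform average over $t\in[\epsilon T,T]$ and $s\in[1,2]$. By (6), $T\le\epsilon$ and (9),
$$\langle\|\Gamma\|^2\rangle\le C\epsilon N/T,\qquad \langle k+\|\Sigma-I\|^2\rangle\le CTN .$$
The scale $T$ cancels in Cauchy–Schwarz:
$$\big\langle(\|\Sigma-I\|+3\sqrt k)\|\Gamma\|\big\rangle\le C\sqrt\epsilon\,N .$$
By (7), (9) and $\kappa(T,s)\ge0$,
$$\langle\operatorname{tr}\Gamma-\|M\|^2\rangle\le\frac4T\sup_{1\le s\le2}\kappa(\epsilon T,s)\le C\epsilon N .$$
Both parts of Lemma A.1 now give, for any $\delta_0>0$,
$$\langle\|M\|^2\rangle\le(C\delta_0+C_{\delta_0}\sqrt\epsilon)N. \tag{10}$$

**Step 4: the decoder removes the noise.** Given $(X,U_s)$, the vector $Z_t$ is Gaussian with bounded variances. The Poincaré inequality gives
$$\mathbb E\big|\hat X_{t,s}-\mathbb E[\hat X_{t,s}\mid X,U_s]\big|^2\le C\,\mathbb E\|M\|^2 .$$
Next, $\mathbb E|\hat X_{0,s}-\hat X_{t,s}|^2=e(t,s)-e(0,s)$, whose average is at most $C\epsilon N$ by (8). Finally, the chain rule gives
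$$\mathbb E\,D_{KL}\Big(P_{X|Z,U_s}\,\Big\|\,\mathcal N\Big(\frac{g(Z)+U_s}{1+s},\frac I{1+s}\Big)\Big)\le\Delta_{\rm dec},$$
so $\mathbb E|\hat X_{0,s}-(g(Z)+U_s)/(1+s)|^2\le2\Delta_{\rm dec}$.

With (10), these three bounds show that for some $(t,s)$ a function of $(X,U_s)$ approximates $g(Z)$ with mean squared error at most $(C\delta_0+C_{\delta_0}\sqrt\epsilon)N$. The best such function is $\bar g(X)$, because $U_s$ and $Z$ are independent given $X$. Choosing $\delta_0$ small, and then $\epsilon$ small, proves the first conclusion.

**Step 5: the parameters are decodable.** Let $X'$ be a conditionally independent copy of $X$ given $Z$, with parameter $A'$. Let $\nu$ be the law of $Z$ given $(X,X')$. By symmetry and Jensen's inequality,
$$I(Z;X'|X)=\tfrac12\mathbb E\big[D_{KL}(\nu\|q_A)+D_{KL}(\nu\|q_{A'})\big]\ge\mathbb E\,\mathsf B(q_A,q_{A'}).$$
With $w=g(Z)-\bar g(X)$, we also have
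$$I(Z;X'|X)\le\mathbb E\log\frac{P(X'|Z)}{\phi(X'-\bar g(X))}=\Delta_{\rm dec}+\mathbb E\big[(\mathbb E[X|Z]-g(Z))^\top w\big]+\tfrac12\mathbb E|w|^2 .$$
This is at most $2\Delta_{\rm dec}+\mathbb E|w|^2$. By (4), $\mathbb E|A-A'|^2\le C(\Delta_{\rm dec}+\mathbb E|w|^2)$. The second conclusion follows after decreasing $\eta$. ∎

### A.3 Proof of Theorem 3.3

Put $\epsilon=(1+\Delta_{\rm dec})/N\to0$. We first strengthen Theorem 3.2 to a tail bound that is linear in $\epsilon$.

**Lemma A.3.** *There are sets $\mathcal G$ of data points with $\Pr\{X\in\mathcal G\}\to1$ and the following property. Let $P_{\mathcal G}$ be the law conditioned on $X\in\mathcal G$, and let $A'$ be a conditionally independent copy of $A$ given $Z$ under $P_{\mathcal G}$. For every $\delta>0$ and all large $N$,*
$$P_{\mathcal G}\{|A-A'|^2>\delta N\}\le C_\delta\,\epsilon .$$

*Proof.* Let $Z'$ be a second sample from $q_A$. Let $k_z$ be the density of $Z'$ given $Z=z$ under the original law, and put $\jmath=\log(q_A(Z')/k_Z(Z'))$. Then $\mathbb E[\jmath|X]\ge0$. Convexity of divergence, (4) and Theorem 3.2 give $\mathbb E\jmath=o(N)$. By Markov's inequality, there are sets $\mathcal G$ of probability $1-o(1)$ on which, uniformly,
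$$\mathbb E[\jmath\mid X]=o(N),\qquad \mathbb E\big[|g(Z)-\bar g(X)|^2\mid X\big]=o(N). \tag{11}$$

The gradient of the logarithm of a mixture is an average of scores. Hence the gradient of $\jmath$ in $(z,z')$ has squared norm at most $C(N+|z|^2+|z'|^2)$. The Poincaré inequality gives $\operatorname{Var}(\jmath|X)\le CN$.

Fix $\eta>0$, and call an event *rare* if its $P_{\mathcal G}$-probability is at most $C_\eta\epsilon$ for large $N$. Since $\epsilon\ge1/N$, Chebyshev's inequality shows that $\jmath>\eta N$ is rare.

The variable $\Lambda=\log(P(X|Z)/\phi(X-g(Z)))$ has mean $\Delta_{\rm dec}$ and satisfies $\mathbb Ee^{-\Lambda}\le1$. So $\mathbb E\Lambda_+\le\epsilon N$, and $\Lambda>\eta N$ is rare. The event $P(\mathcal G|Z)<e^{-\eta N}$ has $P_{\mathcal G}$-probability at most $2e^{-\eta N}$. Thus, outside a rare event,
$$P_{\mathcal G}(X|Z)\le e^{2\eta N}\phi(X-g(Z)). \tag{12}$$

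Apply Lemma A.2 under $P_{\mathcal G}$, with $S=X$, $T=Z$, $f_z=\phi(\cdot-g(z))$, $a=3\eta N$ and $b=4\eta N$. Since $\mathsf B(f_z,f_{z'})=|g(z)-g(z')|^2/8$, the event $|g(Z)-g(Z')|^2\ge32\eta N$ is rare. By (11), given $(X,Z)$ we have $|g(Z')-\bar g(X)|^2\le\eta N$ with probability at least $1/2$. Hence $|w|^2>49\eta N$ is rare, where $w=g(Z)-\bar g(X)$.

Now draw $X'$ from $P_{\mathcal G}(\cdot|Z)$. We have
$$\log\frac{\phi(X'-g(Z))}{\phi(X'-\bar g(X))}=(X'-g(Z))^\top w+\tfrac12|w|^2 .$$
Condition on $(X,Z)$ with $|w|^2\le49\eta N$. The probability that $X'$ satisfies (12) and $(X'-g(Z))^\top w>21\eta N$ is at most $e^{2\eta N}e^{-9\eta N/2}$, by the Gaussian tail bound. Thus, outside a rare event,
$$P_{\mathcal G}(X'|Z)\le e^{48\eta N}\phi(X'-\bar g(X)).$$
Apply Lemma A.2 again, with $S=Z$, $T=X$, $f_x=q_{A(x)}$ and $k_x=\phi(\cdot-\bar g(x))$. The event $\mathsf B(q_A,q_{A'})\ge49\eta N$ is rare, and (4) finishes the proof. ∎

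Write $V_x=\sum_jv(A_j(x))$. By compactness, $V_x\asymp N$.

**Lemma A.4.** *If $\Delta_{\rm pri}=o(N)$ along a sequence, then a matching law exists and $\Pr\{V_X\le(V-\beta)N\}\to0$ for every $\beta>0$.*

*Proof.* Let $\Pi$ be a weakly closed set of laws on $\Theta$ containing no matching law. By compactness there are finitely many bounded continuous test functions and a $\gamma>0$ such that each mixture $\int q_a\,d\pi$, $\pi\in\Pi$, differs from $p$ by more than $2\gamma$ on some test function.

Let $E$ be the event that some test function has an average over $Z_1,\dots,Z_N$ more than $\gamma$ away from its mean under $p$. Hoeffding's inequality gives $p(E)\le C_\Pi e^{-c_\Pi N}$. By data processing,
$$\bar q(E)\le\frac{\Delta_{\rm pri}+\log2}{\log(1/p(E))}\to0 .$$
If the empirical law of $A_1,\dots,A_N$ lies in $\Pi$, then $q_A(E)\to1$ uniformly. Hence that empirical law lies in $\Pi$ with probability $o(1)$. This is impossible if $\Pi$ is the set of all laws, so a matching law exists. Now take $\Pi=\{\pi:\int v\,d\pi\le V-\beta\}$. ∎

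*Proof of (2).* Put $L=\log(1/\epsilon)$, so that $L\to\infty$ and $L\le\log N$. It suffices to treat sequences with $\Delta_{\rm pri}=o(N)$. Fix small $\beta,\delta>0$ and work under $P_{\mathcal G}$, with latent marginal $\bar q_{\mathcal G}$. Write $q_x=q_{A(x)}$ and define
$$i=\log\frac{q_x}{p},\qquad \iota=\log\frac{q_x}{\bar q_{\mathcal G}},\qquad \ell=i-\iota=\log\frac{\bar q_{\mathcal G}}p .$$
We will tilt the latent noise so that $i$ falls while $\iota$ barely moves.

Let $u(x,z)=\mathbb E[|A(x)-A'|^2\mid Z=z]\le CN$. Lemma A.3 and Markov's inequality give $P_{\mathcal G}\{u>2\delta N\}\le C_\delta\epsilon$. Call $x$ *regular* if
$$q_x\{u>2\delta N\}\le e^{-(1-\beta)L}\quad\text{and}\quad V_x\ge(V-\beta)N .$$
By Markov's inequality and Lemma A.4, $X$ is regular with probability $1-o(1)$. Put $\theta_x=\sqrt{2(1-3\beta)L/V_x}$ for regular $x$, and $\theta_x=0$ otherwise.

Fix a regular $x$. For $0\le\theta\le\theta_x$, let $q_{x,\theta}\propto q_xe^{-\theta i}$, with expectation $\mathbb E_\theta$. The variable $i$ is a sum of independent terms, each bounded by $C(1+|z_j|^2)$. Their cumulant generating functions have uniformly bounded third derivatives near zero. Hence
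$$\operatorname{Var}_\theta i=(1+o(1))V_x,\qquad \mathbb E_0i-\mathbb E_\theta i=(1+o(1))\theta V_x. \tag{13}$$
Under $q_{x,\theta}$, the variable $\log(q_{x,\theta}/q_x)$ therefore has mean at most $(1-3\beta+o(1))L$ and variance $O(L)$. It exceeds $(1-2\beta)L$ with probability $o(1)$. It follows, uniformly in $x$ and $\theta$, that
$$q_{x,\theta}\{u>2\delta N\}\le e^{-\beta L}+o(1),\qquad \mathbb E_\theta u\le3\delta N .$$

We have $\nabla_z\iota=\mathbb E[\zeta_{A(x)}(z)-\zeta_{A'}(z)\mid Z=z]$. By (5), $\mathbb E_\theta|\nabla\iota|^2\le C\sqrt\delta\,N$. Since $\theta\to0$ and $\log p$ has bounded Hessian, the Poincaré inequality applies to $q_{x,\theta}$ with a uniform constant. Thus
$$\Big|\frac d{d\theta}\mathbb E_\theta\iota\Big|=|\operatorname{Cov}_\theta(\iota,i)|\le C\delta^{1/4}N .$$
Together with (13), this gives for regular $x$
$$\mathbb E_0\ell-\mathbb E_{\theta_x}\ell\ge(1-C\delta^{1/4}-o(1))\sqrt{2(1-3\beta)(V-\beta)NL}. \tag{14}$$
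For other $x$ the left side is zero.

Average over $x$ under $P_{\mathcal G}$. The first term becomes
$$D_{KL}(\bar q_{\mathcal G}\|p)\le\frac{\Delta_{\rm pri}+\log2}{\Pr\{X\in\mathcal G\}},$$
because revealing one bit raises the average divergence by at most $\log2$. For the second term, $e^{-\ell(Z)}$ has mean 1 under $P_{\mathcal G}$. The variational formula for divergence gives
$$-\mathbb E\,\mathbb E_{\theta_X}\ell\le\mathbb E\,D_{KL}(q_{X,\theta_X}\|q_X)\le L=o(\sqrt{NL}).$$
Let $N\to\infty$ in the average of (14), and then let $\beta,\delta\to0$. This proves (2).

*Proof of (3).* If $\Delta\le\sqrt{VN\log N}$, then $\Delta_{\rm dec}$ obeys the same bound. Hence $L\ge(\frac12-o(1))\log N$, and (2) applies. ∎

### A.4 Proof of Theorem 3.4

Here constants may also depend on the bounds on $n/N$. Write $\epsilon=\epsilon_N$ and $L=\log(1/\epsilon)$.

**Channel code.** Let $\pi$ attain $V$, and put $\bar r=\int r\,d\pi>0$. Condition $\pi^N$ on
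$$\Big|\sum_jr(a_j)-N\bar r\Big|\le C\sqrt N,\qquad \sum_jv(a_j)\le NV+C\sqrt N .$$
This event has probability at least $1/2$ for large $C$, so the resulting mixture of the $q_a$ is at most $2p$. Let $i=\log(q_a/p)$. The cumulant bounds behind (13) and Chernoff's inequality give $b=(1+o(1))\sqrt{2VNL}$ such that $q_a\{i<N\bar r-b\}\le\epsilon$ for every such $a$.

Draw $Q=\lfloor e^{N\bar r-b-L}\rfloor$ codewords independently from the conditioned law. Decode to the unique codeword with $i\ge N\bar r-b$, and arbitrarily if there is no unique one. Each wrong codeword passes this test with probability at most $2e^{-(N\bar r-b)}$. So every message has error probability at most $3\epsilon$, averaged over the code.

Let $S$ be a message with any distribution. Using the posterior for uniform messages as a model, Jensen's inequality gives, on average over the code,
$$H(S|Z)\le\mathbb E\log(1+2Qe^{-i})\le\log3+\mathbb E(\log Q-i)_+=O(\sqrt N).$$
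The last step holds because, given the codeword, $i$ has mean at least $\log Q$ and variance $O(N)$.

**Quantizer.** A spherical cap of cosine $\rho>0$ has normalized area at least $c(1-\rho^2)^{(n-1)/2}/\sqrt n$, by projection onto its base. Choose $\rho$ so that $Q$ times this bound equals $\log n$. Draw $Q$ uniform points on the sphere of radius $\rho\sqrt n$. Their largest cosine with $X$ is independent of $|X|$, and is at least $\rho$ with probability at least $1-1/n$. Since $\mathbb E|X|=\sqrt n-O(n^{-1/2})$, the mean distortion is at most $n(1-\rho^2)+O(1)$.

Fix a quantizer that does at least this well. Let $S$ be its index and $nD_0$ its distortion. By the choice of $\rho$ and Shannon's converse,
$$\log Q-O(\log N)\le\tfrac n2\log(1/D_0)\le H(S)\le\log Q .$$
In particular, $D_0$ is bounded away from zero.

**Composition.** Encode $X$ by the channel codeword of $S$. Let $g$ output the quantizer point of the decoded message. Decoding errors add $O(\epsilon n)$ to the distortion on average over the code. By Markov's inequality, some code has both $D\le D_0+O(\epsilon)$ and $H(S|Z)=O(\sqrt N)$, where $D$ is its error per coordinate. Use $D$ as the decoder variance. Then
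$$\Delta_{\rm dec}=I(X;Z)-\tfrac n2\log(1/D)=O(\log N+\epsilon N),$$
$$\Delta_{\rm pri}=R-H(S)+H(S|Z)\le b+O(\sqrt N).$$
Since $\log N\le\epsilon N$ and $L\to\infty$, the theorem follows. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 3.5.* Adding noise cannot lower the optimal error, so we may assume $t\le1$. Fix $\delta>0$. Take $\eta$ from Theorem 3.2 for the compact set
$$\{(\mu,\sqrt{\sigma^2+t'}):(\mu,\sigma)\in\Theta,\ 0\le t'\le1\}.$$
Suppose the claim fails for infinitely many $N$. For every $t'\le t$, the posterior mean given $Z_{t'}$ then has excess error at most $\eta N$. Since $h(X|Z_{t'})\ge h(X|Z)$, this noisy model has decoder gap at most $\Delta_{\rm dec}+\eta N/2\le\eta N$. Theorem 3.2 and (5) give $\mathbb E\operatorname{tr}\Gamma\le C\sqrt\delta\,N$ at $(t',0)$. By (6),
$$I(X;Z)-I(X;Z_t)\le C\sqrt\delta\,tN .$$

Convexity of $y\mapsto y-1-\log y$ shows that adding $W_t$ to both $q_a$ and $p$ leaves divergence at most $r(a)/(1+t)$. Hence $I(X;Z_t)\le R/(1+t)$, and
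$$I(X;Z)-I(X;Z_t)\ge\tfrac12(\log K-\alpha)\,tN-\Delta_{\rm pri}.$$
For small $\delta$, chosen independently of $t$, these bounds contradict each other.

Finally, let $g$ be $\lambda$-Lipschitz. Since $\mathbb E|\mathbb E[X|Z]-g(Z)|^2\le2\Delta$, the excess error of $g(Z+W_t)$ is at most $\lambda^2tmN+2\lambda\sqrt{2\Delta tmN}$. For small $t$ this rules out $\Delta=o(N)$ along any subsequence. ∎

*Proof of Corollary 3.6.* Let $\Theta$ be the input set with $\sigma=1$, and let $p$ be the capacity-achieving output density. Its logarithm has Hessian $-I+\operatorname{Cov}(\mu|Z=z)$, which is bounded. By characteristic functions, the capacity-achieving input is the only matching law. It is not a point mass, so $q_a\ne p$ for every $a\in\Theta$, and our $V$ is the channel dispersion.

The optimality conditions for capacity give $r(a)\le\mathsf C$ on $\Theta$, with equality almost surely under the optimal input. Thus every code has $R\le N\mathsf C$, with equality for the codes of Appendix A.4. Now apply (1), (3) and Theorem 3.4. ∎
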